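\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon\varepsilon
\renewcommand\theta\vartheta
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Exact Conditions for Poisson and Gaussian Behavior\\
in a Latent Attribute Model with Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The growth of the number of distinct attributes is the basic statistic for
fitting a feature-based network model. In the model of Boldi, Crimaldi and
Monti it is driven by i.i.d.\ fitness parameters distributed as a random
variable $R$, and it obeys a strong law and a central limit theorem when $R$
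is square integrable and bounded away from zero. In this paper we strengthen
these conclusions and find the exact conditions under which they hold. Let $R$
be positive with finite mean, let the growth exponent be $\beta\in(0,1)$, and
set $p=2/(2-\beta)$. We prove that the law of the whole growth process is
either equivalent or singular to that of a Poisson process without
competition, and we decide between the two cases by an explicit integral test.
The test is strictly weaker than $E[R^p]<+\infty$, which is the criterion when
the fitness parameters are observed. We also prove that the number of
attributes is asymptotically normal, for some centering and scaling, if and
only if $x^pP(R>x)\to0$, and we give the exact moment condition for the law of
the iterated logarithm. For $\beta=0$ and finite mean, we obtain the exact
conditions for equivalence and for the central limit theorem.\\

\noindent{\em keywords:} Complex network, attribute matrix, Indian Buffet
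process, central limit theorem, equivalence of measures
\end{abstract}

\section{Introduction}

In many complex networks, links form between nodes that have something in
common: words in the case of documents, interests in the case of people. A
model for such a network has to describe how new attributes appear, and its
parameters are usually fitted to the curve $n\mapsto L_n$, where $L_n$ counts
the distinct attributes of the first $n$ nodes. It is therefore important to
know how this curve fluctuates and what it reveals about the nodes.

The reference model is the Indian Buffet process \cite{GG}, where $L_n$ grows
logarithmically; the extension studied in \cite{TG,BJP} produces a power law.
Other variants, with their growth rates, can be found in \cite{HR,DCT}. Berti,
Crimaldi, Pratelli and Rigo \cite{BCPR} gave each node a random weight.
Building on their work, Boldi, Crimaldi and Monti \cite{BCM} proposed a
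network model where the weights are i.i.d.\ \emph{fitness parameters} $R_n$,
through which the nodes compete to pass on their attributes. A companion model
\cite{CDMQR} has no fitness parameters, and there the numbers of new
attributes are independent Poisson random variables.

The main results of \cite{BCM} state that, for a growth exponent
$\beta\in(0,1)$ and an explicit constant $\lambda>0$,
\begin{equation}\label{known}
\frac{L_n}{n^\beta}\stackrel{a.s.}{\longrightarrow}\lambda,
\qquad
\frac{L_n-\lambda n^\beta}{n^{\beta/2}}\tod\mathcal N(0,\lambda),
\end{equation}
and that the same is true for $\beta=0$ with $\ln n$ in place of $n^\beta$.
The fitness is assumed to be square integrable and bounded away from zero. The
most general result of this kind that we know is \cite[Theorem 5]{BCPR}, for
the weighted Indian Buffet process. It allows independent weights, still
bounded away from zero, whose empirical means converge almost surely and fast
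enough in $L^1$. In both papers the conditions are only shown to be
sufficient, and the fluctuations are described at a single time.

Here we let $R$ be any positive fitness with finite mean; without a finite
mean the first limit in \eqref{known} is zero. For $\beta\in(0,1)$ we set
\[
p=\frac{2}{2-\beta}\in(1,2),\qquad h(x)=x^pP(R>x),
\]
and we prove the following results.
\begin{enumerate}
\item The law of the \emph{entire sequence} $(L_n)$ is equivalent to its law
in the model without competition, where each fitness is replaced by its mean,
if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{h(x)}{\bigl[\ln\bigl(e+1/h(x)\bigr)\bigr]^{p/2}}\,
\frac{dx}{x}<+\infty
\end{equation}
(the integrand is zero where $h$ is). Otherwise the two laws are singular.
This is our main result, Theorem~\ref{th-main}. Under \eqref{test}, every
almost sure property of the Poisson model holds in the model with competition,
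which is much more than \eqref{known} even for a bounded fitness. If the
fitness parameters are observed, the criterion becomes the strictly stronger
condition $E[R^p]<+\infty$ (Theorem~\ref{th-observed}).

\item The central limit theorem in \eqref{known} holds if and only if
$h(x)\to0$. If this condition fails, no other deterministic centering and
scaling gives a normal limit (Theorem~\ref{th-clt}). For Pareto-type tails of
index in $(1,p]$ we identify the limit that takes its place
(Theorem~\ref{th-stable}).

\item The law of the iterated logarithm holds if and only if
$E[R^p(\ln\ln R)^{-p/2};R>e^e]<+\infty$ (Theorem~\ref{th-lil}).
\end{enumerate}

Regarding the first result, Kakutani's theorem \cite{Kak} compares two product
measures, whereas we have to compare a product measure with a mixture of them.
The mixture can be equivalent to the reference measure although almost all its
components are singular to it. This phenomenon is known from the work of
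Kitada and Sato \cite{KS} and Sato and Tamashiro \cite{ST} on translations of
an i.i.d.\ sequence by a sequence of independent random variables. Our
perturbations are functions of a random walk, so they are strongly dependent.
We treat them by computing a second moment on a suitable event, a standard
device in minimax testing \cite{IS}, after a truncation whose level is built
from the tail of $R$. For $\beta\in(0,1)$, all the necessity statements come
from one estimate on the effect of a single node with large fitness.

We proceed in the following order. Section~\ref{sec-model} recalls the model
and some classical facts. Section~\ref{sec-limit} contains the limit theorems
for $L_n$, and Section~\ref{sec-process} the comparison with the model without
competition and its consequences for estimation. Section~\ref{sec-log} deals
with $\beta=0$ and with the model of \cite{BCPR}. Section~\ref{sec-concl}
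indicates what remains open.

\section{The model for the growth of the attribute matrix}
\label{sec-model}

Fix $\alpha>0$ and $\beta<1$.\footnote{The value $\beta=1$ is also allowed in
\cite{BCM}, but then $L_n$ does not depend on the fitness parameters.} Let
$R,R_1,R_2,\dots$ be i.i.d.\ with values in $(0,+\infty)$, and set $m_R=E[R]$
and $W_n=R_1+\dots+R_n$. The dynamics introduced in \cite{BCM} is the
following. Node $1$ has $N_1$ attributes, where $N_1$ has law $\Poi(\alpha)$.
Given the past, node $n+1$
\begin{itemize}
\item adopts each existing attribute with probability equal to the fraction of
$W_n$ carried by the nodes that have it;
\item brings $N_{n+1}$ new attributes, where $N_{n+1}$ has law
$\Poi(\Lambda_n)$ with $\Lambda_n=\alpha W_n^{\beta-1}$.
\end{itemize}
The fitness of a node is independent of the past and of its own attributes. We
set $\Lambda_0=\alpha$, $\mathcal F_n=\sigma(R_i,N_i:i\le n)$ and
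\[
L_n=\sum_{i=1}^nN_i,\qquad A_n=\sum_{i=0}^{n-1}\Lambda_i .
\]
Given all the fitness parameters, the $N_i$ are independent. We may thus write
$L_n=\Pi(A_n)$, where $\Pi$ is a unit-rate Poisson process independent of
$(R_n)$. For a positive sequence $\nu=(\nu_n)_{n\ge0}$, let
$\QQ_\nu=\bigotimes_{n\ge0}\Poi(\nu_n)$. The conditional law of $(N_n)$ is
then $\QQ_\Lambda$, and its law is the mixture
\[
\PP=E[\QQ_\Lambda].
\]

Suppose that $m_R<+\infty$ and $\beta\in[0,1)$. The \emph{model without
competition}, where $R_n=m_R$ for all $n$, corresponds to
\[
\QQ=\QQ_\mu,\qquad\mu_0=\alpha,\quad\mu_n=\alpha'n^{\beta-1},\quad
\alpha'=\alpha\,m_R^{\beta-1}.
\]
Let $a_n=n^\beta$ and $\lambda=\alpha'/\beta$ if $\beta>0$, and let
$a_n=\ln n$ and $\lambda=\alpha'$ if $\beta=0$. Then
\[
b_n:=\sum_{i=0}^{n-1}\mu_i=\lambda a_n+O(1).
\]

In the proofs for $\beta\in(0,1)$ and $m_R<+\infty$ we always replace $R$ by
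$R/m_R$, which affects none of our conditions. Thus $m_R=1$ and
$\Lambda_n=\alpha'W_n^{\beta-1}$ for $n\ge1$. Setting $Y_n=W_n-n$, we have
$Y_n/n\to0$ a.s., and so
\begin{equation}\label{taylor}
\Lambda_n=\mu_n\Bigl[1-(1-\beta)\frac{Y_n}{n}
+O\Bigl(\frac{Y_n^2}{n^2}\Bigr)\Bigr],
\qquad
|\Lambda_n-\mu_n|=O\bigl(n^{\beta-2}|Y_n|\bigr)
\end{equation}
a.s., with random implied constants. The letter $C$ denotes deterministic
constants that may change from line to line. We will often use the identity
$1/p=1-\beta/2$.

Finally, we recall three classical facts. We write $\approx$ for equivalence
(mutual absolute continuity) and $\perp$ for singularity. By Kakutani's
theorem \cite{Kak}, $\QQ_\nu\approx\QQ_{\nu'}$ if
$\sum_n(\sqrt{\nu_n}-\sqrt{\nu_n'})^2<+\infty$, and $\QQ_\nu\perp\QQ_{\nu'}$
otherwise. When $\nu_n/\mu_n\to1$ and $\nu'_n/\mu_n\to1$, the condition reads
\begin{equation}\label{kak}
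\sum_n(\nu_n-\nu_n')^2/\mu_n<+\infty .
\end{equation}
Moreover, for $a,b,y>0$,
\begin{gather}
d_{TV}\bigl(\Poi(a),\Poi(b)\bigr)\le|\sqrt a-\sqrt b|,\label{tv}\\
P\bigl(|\Pi(b)-b|\ge y\bigr)\le2\exp\bigl(-y^2/(2b+2y)\bigr).\label{chernoff}
\end{gather}

\section{Theoretical results regarding the number of attributes}
\label{sec-limit}

\subsection{The strong law}

We begin by removing all the assumptions from the strong law of \cite{BCM}.
This only takes classical arguments; assertion a) is a random walk version of
the test for perpetual integrals in \cite{EM}.

\begin{theorem}\label{th-slln}
For every law of $R$ on $(0,+\infty)$:
\begin{itemize}
\item[a)] if $\beta<1$, then $\sup_nL_n$ is a.s.\ finite or a.s.\ infinite
according to whether $\int_1^\infty x^{\beta-1}\,E[R\wedge x]^{-1}dx$
converges or diverges;
\item[b)] if $\beta\in[0,1)$, then $L_n/a_n\to\lambda$ a.s., where $\lambda=0$
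when $m_R=+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $f(x)=(x\vee1)^{\beta-1}$, $W_0=0$ and $X_s=\sum_{n=0}^sf(W_n)$. Almost
surely, $\sup_nL_n$ is finite if and only if $X_\infty$ is. The renewal
function $U(x)=\sum_{n\ge0}P(W_n\le x)$ lies between $x/E[R\wedge x]$ and
twice this value \cite[Lemma 1]{Eri}. Hence
$E[X_\infty]=(1-\beta)\int_1^\infty x^{\beta-2}U(x)\,dx$ is finite exactly
when the integral in a) is. Suppose that it is infinite. Since
$f(W_j)\le f(W_j-W_i)$ for $i\le j$, we have $E[X_s^2]\le2E[X_s]^2$. The
Paley--Zygmund inequality gives $P(X_\infty=+\infty)\ge1/8$, and the
Hewitt--Savage zero-one law completes the proof of a).

As to b), $W_n/n\to m_R$ a.s.\ implies $A_n/a_n\to\lambda$ a.s., and
$\Pi(t)/t\to1$ a.s.
\end{proof}

\subsection{The effect of a single large fitness}

A node that arrives around time $n$ with fitness $x\le n$ lowers the later
values of $L$ by an amount of order at least $xn^{\beta-1}$. The next lemma
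turns this observation into a lower bound on the fluctuations, by means of a
size-bias coupling.

\begin{lemma}\label{lem-jump}
Let $\beta\in(0,1)$ and $m_R=1$, and let $(X_s)$ be either $(L_s)$ or $(A_s)$.
There exist $c_0>0$ and $n_0$ with the following properties.
\begin{itemize}
\item[a)] If $n\ge n_0$, $n^{1/p}\le x\le n$, $s\ge3n$ and $z\in\mathbb R$,
then, on $\{W_n\le2n\}$,
\[
P\bigl(|X_s-z|\ge c_0\,x\,n^{\beta-1}\mid\mathcal F_n\bigr)
\ge\tfrac1{32}\min\{1,\,nP(R>x)\}.
\]
\item[b)] Let $I\subset\{1,4,4^2,\dots\}$, and let $M_n\ge1$, $n\in I$, be
such that $M_n=o(n^{\beta/2})$ and
$\sum_{n\in I}nP(R>M_nn^{1/p})=+\infty$. Then, almost surely,
$|X_{4n}-b_{4n}|\ge c_0M_nn^{\beta/2}$ for infinitely many $n\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
We work conditionally on $\mathcal F_n$, with $W_n\le2n$, and we may assume
$\pi:=nP(R>x)>0$. Set $c_0=\alpha'(1-\beta)6^{\beta-2}/8$ and
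$y=c_0xn^{\beta-1}\ge c_0n^{\beta/2}$.

Choose $J$ uniformly in $\{n+1,\dots,2n\}$, and replace $R_J$ by an
independent random variable having the law of $R$ given $R>x$. We mark with a
tilde the quantities computed from the modified sequence, and we use the same
Poisson process for $L_s-L_n$ and $\widetilde L_s-L_n$. The law of the
modified sequence has density $\pi^{-1}\sum_{j=n+1}^{2n}1_{\{R_j>x\}}$ with
respect to the original law, and this density has second moment at most
$1+1/\pi$. Let $\rho$ and $\widetilde\rho$ be the probabilities of
$\{|X_s-z|\ge y\}$ and $\{|\widetilde X_s-z|\ge y\}$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{cs}
\widetilde\rho^{\,2}\le(1+1/\pi)\,\rho .
\end{equation}

The probability of $\{R_J\le x/2,\ W_{3n}\le5n\}$ tends to $1$ as
$n\to\infty$, uniformly in $x$ and in the past. On this event
$\widetilde W_i\ge W_i$ for all $i$, and $\widetilde W_i\ge W_i+x/2$ for
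$i\ge2n$. Therefore
\[
A_s-\widetilde A_s\ge\alpha'\sum_{i=2n}^{3n-1}
\bigl[W_i^{\beta-1}-(W_i+x/2)^{\beta-1}\bigr]
\ge\alpha'n(1-\beta)(6n)^{\beta-2}\,\frac x2=4y .
\]
A Poisson random variable with mean at least $4y$ is smaller than $2y$ with
probability at most $1/y$. So, for $n$ large and for both choices of $X$, we
have $X_s-\widetilde X_s\ge2y$ with probability at least $1/2$. It follows
that $\rho+\widetilde\rho\ge1/2$. Thus either $\rho\ge1/4$ or, by \eqref{cs},
$\rho\ge\pi/(16(1+\pi))$. This proves a).

For b), apply a) with $x=M_nn^{1/p}$, $s=4n$ and $z=b_{4n}$. We have $x\le n$
for $n$ large, and a.s.\ $W_n\le2n$ for $n$ large. Hence the conditional
probabilities have a.s.\ an infinite sum. We conclude by L\'evy's conditional
Borel--Cantelli lemma for the filtration $(\mathcal F_{4^k})_k$.
\end{proof}

\subsection{The central limit theorem}

\begin{theorem}\label{th-clt}
Let $\beta\in(0,1)$ and $m_R<+\infty$. The following statements are
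equivalent:
\begin{itemize}
\item[a)] $h(x)=x^pP(R>x)\to0$ as $x\to+\infty$;
\item[b)] the total variation distance between the law of $L_n$ and
$\Poi(\lambda n^\beta)$ tends to $0$;
\item[c)] $(L_n-\lambda n^\beta)/n^{\beta/2}\tod\mathcal N(0,\lambda)$;
\item[d)] $(L_n-z_n)/v_n\tod\mathcal N(0,1)$ for some constants
$z_n\in\mathbb R$ and $v_n>0$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with an estimate. Let $1<\gamma<2$, and let $X,X_1,X_2,\dots$ be
i.i.d.\ and nonnegative, with $P(X>y)\le Hy^{-\gamma}$ for all $y>0$.
Splitting each $X_j$ at the level $t=(Hi)^{1/\gamma}$, we get
\begin{equation}\label{L1}
E\Bigl|\sum_{j=1}^i(X_j-E[X])\Bigr|
\le\sqrt{iE[(X\wedge t)^2]}+2iE[(X-t)^+]\le C_\gamma(Hi)^{1/\gamma}.
\end{equation}

Assume a). Write $R=R\wedge K+(R-K)^+$, and apply \eqref{L1} to the second
term, with $\gamma=p$ and $H=\sup_{x\ge K}h(x)$. The first term contributes at
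most $K\sqrt i$ to $E|Y_i|$. Since $K$ is arbitrary, $E|Y_i|=o(i^{1/p})$, and
so
\[
\sum_{i=1}^{n-1}i^{\beta-2}E|Y_i|=o(n^{\beta/2}).
\]
(This is the sufficient condition of \cite[Theorem 5]{BCPR}.) By
\eqref{taylor}, $\sqrt{A_n}-\sqrt{\lambda n^\beta}\to0$ in probability, and b)
follows from \eqref{tv} by conditioning on the fitness parameters. Clearly b)
implies c), and c) implies d).

Now assume that d) holds and a) does not. Then there are $\epsilon\in(0,1)$
and a sequence of points $x\to+\infty$ along which
\[
h(x)\ge\epsilon\qquad\text{and}\qquad h(x)\ge\epsilon\sup_{y\le x}h(y).
\]
This is clear if $h$ is bounded; otherwise, take points where $h$ is at least
half of its supremum over $(0,k]$, for $k=1,2,\dots$. All the limits below are
along this sequence. Set $s=\lfloor1/P(R>x)\rfloor$ and $w=xs^{\beta-1}$.
Since $m_R<+\infty$, we have $x=o(s)$. Moreover
\begin{equation}\label{scales}
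\epsilon s\le h(x)s\le x^p,\qquad\text{and so}\qquad
\epsilon^{1/p}s^{\beta/2}\le h(x)^{1/p}s^{\beta/2}\le w .
\end{equation}

We first show that $v_s=O(w)$. Let $m_x=E[R\wedge x]$, which is at least $1/2$
for $x$ large, and let $b=\alpha+\alpha'\sum_{i=1}^{s-1}(m_xi)^{\beta-1}$. The
probability of $\{\max_{i\le s}R_i\le x\}$ tends to $1/e$. On this event, by
the mean value theorem,
\[
|A_s-b|\le\alpha'\Bigl(\frac12\wedge\inf_i\frac{W_i}{i}\Bigr)^{\beta-2}\,
\sum_{i=1}^{s-1}i^{\beta-2}\Bigl|\sum_{j=1}^i(R_j\wedge x-m_x)\Bigr| .
\]
The factor in front of the sum is a.s.\ finite and does not depend on $x$. By
\eqref{L1} with $\gamma=p$ and $H=h(x)/\epsilon$, the sum has expectation at
most $Ch(x)^{1/p}s^{\beta/2}\le Cw$. Also $(L_s-A_s)/w$ is tight, by
\eqref{scales} and because $A_s/s^\beta\to\lambda$. So there is $K$ such that
$P(|L_s-b|\le Kw)\ge1/4$ for $x$ large. The convergence of the distribution
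functions in d) is uniform, so this probability is at most
$2Kw/(\sqrt{2\pi}\,v_s)+o(1)$. Hence $v_s\le4Kw$ for $x$ large.

Next, fix $\delta\in(0,\epsilon/3)$ and let $n=\lfloor\delta s\rfloor$. For
$x$ large we have $n^{1/p}\le x\le n$ and $s\ge3n$. Moreover
$xn^{\beta-1}\ge\delta^{\beta-1}w$, $nP(R>x)\to\delta$ and
$P(W_n\le2n)\to1$. Lemma~\ref{lem-jump}\,a) with $z=z_s$, together with d),
shows that a standard normal random variable $G$ satisfies
\[
P\bigl(|G|\ge c_0\delta^{\beta-1}/(4K)\bigr)\ge\delta/32 .
\]
Since $K$ does not depend on $\delta$, this is false for $\delta$ small.
\end{proof}

When a) fails, the fitness parameters contribute to the fluctuations. For
Pareto-type tails the contribution can be computed. If
$P(R>x)\sim\kappa x^{-\gamma}$ with $\kappa>0$ and $1<\gamma<2$, then the
processes $n^{-1/\gamma}(W_{\lfloor nt\rfloor}/m_R-\lfloor nt\rfloor)$,
$t\in[0,1]$, converge in distribution in the Skorokhod space to a centered
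$\gamma$-stable L\'evy process $S$ without negative jumps \cite{Sko}.

\begin{theorem}\label{th-stable}
Let $\beta\in(0,1)$ and $P(R>x)\sim\kappa x^{-\gamma}$, with $\kappa>0$ and
$1<\gamma\le p$. Set $T=-\alpha'(1-\beta)\int_0^1t^{\beta-2}S(t)\,dt$, and let
$G$ be standard normal and independent of $S$. Then
\[
\frac{L_n-\lambda n^\beta}{n^{\beta-1+1/\gamma}}\tod
\begin{cases}
T&\text{if }\gamma<p,\\
T+\sqrt\lambda\,G&\text{if }\gamma=p.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $r=\beta-1+1/\gamma$, so that $r\ge\beta/2$, with equality only for
$\gamma=p$. By \eqref{L1} and by the scaling property of $S$, for
$\delta\in(0,1]$,
\[
n^{-r}\sum_{i\le\delta n}i^{\beta-2}E|Y_i|\le C\delta^r,\qquad
\int_0^\delta t^{\beta-2}E|S(t)|\,dt\le C\delta^r .
\]
These bounds and the continuous mapping theorem on $[\delta,1]$ show that
$n^{-r}\sum_{i<n}i^{\beta-2}Y_i$ converges in distribution to
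$\int_0^1t^{\beta-2}S(t)\,dt$. Since $Y_i/i\to0$ a.s., the first bound also
gives $n^{-r}\sum_{i<n}i^{\beta-3}Y_i^2\to0$ in probability. By
\eqref{taylor}, $(A_n-b_n)/n^r\tod T$. Finally, the conditional law of
$(L_n-A_n)/n^{\beta/2}$ given the fitness parameters converges a.s.\ to
$\mathcal N(0,\lambda)$. The two terms thus converge jointly to independent
limits.
\end{proof}

\subsection{The law of the iterated logarithm}

Let $\beta\in(0,1)$ and fix $\eta=\beta(1-\beta)/4$, which is smaller than
each of $\beta/2$, $1-\beta$ and $1/p$. We call a positive function $g$ on
$[1,+\infty)$ \emph{slow} if
\[
g(s)/g(s')\le\max\{s/s',\,s'/s\}^\eta\qquad\text{for all }s,s'\ge1 .
\]
Reciprocals, square roots and geometric means of slow functions are slow. If
$g$ is slow and $r>\eta$, then
\begin{equation}\label{slow}
\sum_{j\le n}j^{r-1}g(j)\le Cn^rg(n),\qquad
\sum_{j\ge n}j^{-r-1}g(j)\le Cn^{-r}g(n).
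\end{equation}
Given a slow function $\ell\ge1$, we define the increasing sequence
$t_n=n^{1/p}\ell(n)^{1/2}$ and
\begin{equation}\label{trunc}
\begin{gathered}
\xi_n=R_n\wedge t_n-E[R\wedge t_n],\qquad\sigma_n^2=E[\xi_n^2],\\
V_n=\sum_{j=1}^n\xi_j,\qquad B_n=\sum_{j=1}^nE[(R-t_j)^+].
\end{gathered}
\end{equation}
The next lemma is the truncation argument of Feller's strong law \cite{Fel},
in the form needed here and in Section~\ref{sec-process}.

\begin{lemma}\label{lem-trunc}
Let $\beta\in(0,1)$, $m_R=1$ and $\sum_nP(R>t_n)<+\infty$. Then the series
$\sum_n\sigma_n^2/t_n^2$ and $\sum_nE[(R-t_n)^+]/t_n$ converge and, almost
surely,
\[
Y_n=V_n-B_n+O(1),\qquad V_n=o(t_n),\qquad B_n=o(t_n).
\]
\end{lemma}

\begin{proof}
The index $k=\min\{n\ge1:R\le t_n\}$ has finite mean. By \eqref{slow}, with
$r=1-\beta$ and $r=\beta/2$ respectively,
\[
\sum_n\frac{(R\wedge t_n)^2}{t_n^2}\le k+t_k^2\sum_{n\ge k}t_n^{-2}\le Ck,
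\qquad
\sum_n\frac{(R-t_n)^+}{t_n}\le t_k\sum_{n\le k}t_n^{-1}\le Ck .
\]
So the two series converge. Kolmogorov's strong law gives $V_n=o(t_n)$, and
Kronecker's lemma gives $B_n=o(t_n)$. Finally,
$Y_n-V_n+B_n=\sum_{j\le n}(R_j-t_j)^+$ is a.s.\ eventually constant, by the
Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{th-lil}
Let $\beta\in(0,1)$ and $m_R<+\infty$, and set
$\zeta_n=(L_n-\lambda n^\beta)/\sqrt{2\lambda n^\beta\ln\ln n}$. If
\begin{equation}\label{lil-cond}
E\bigl[R^p(\ln\ln R)^{-p/2};\,R>e^e\bigr]<+\infty,
\end{equation}
then $\limsup_n\zeta_n=1$ and $\liminf_n\zeta_n=-1$ a.s. Otherwise,
$\limsup_n|\zeta_n|=+\infty$ a.s.
\end{theorem}

\begin{proof}
Take $\ell(s)=\ln\ln(s+s_0)$, with $s_0$ so large that $\ell$ is slow and at
least $1$. For each $K\ge1$, the number of indices $n$ with $Kt_n<x$ is of
order $x^p(\ln\ln x)^{-p/2}$ as $x\to+\infty$. Hence \eqref{lil-cond} is
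equivalent to $\sum_nP(R>Kt_n)<+\infty$, whatever the value of $K$.

If \eqref{lil-cond} holds, Lemma~\ref{lem-trunc} gives $Y_n=o(t_n)$. By
\eqref{taylor} and \eqref{slow}, $A_n-b_n=o(\sqrt{n^\beta\ln\ln n})$ a.s. The
law of the iterated logarithm for $\Pi$ is valid along $(A_n)$, because $\Pi$
is monotone and $A_n\to+\infty$ with bounded increments. The first assertion
follows.

If \eqref{lil-cond} fails, then by monotonicity
$\sum_k4^kP(R>Kt_{4^k})=+\infty$ for every $K$. Apply
Lemma~\ref{lem-jump}\,b) with $M_n=K\ell(n)^{1/2}$, and let $K\to\infty$.
\end{proof}

\section{From the limit theorems to the law of the whole process}
\label{sec-process}

We now ask whether an observer of the complete sequence $(L_n)$ can tell with
certainty that the nodes are competing. The answer depends on whether the
fitness parameters are observed as well.

\subsection{Latent fitness parameters}

\begin{theorem}\label{th-main}
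Let $\beta\in(0,1)$ and $m_R<+\infty$. Then:
\begin{itemize}
\item[a)] if the integral \eqref{test} converges, $\PP\approx\QQ$;
\item[b)] if the integral \eqref{test} diverges, $\PP\perp\QQ$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi(t)=t\,[\ln(e+1/t)]^{-p/2}$ and $\psi(0)=0$. This function is
continuous and increasing, it satisfies $\psi(t)\le t$, and
\begin{equation}\label{psi}
K\psi(t)\le\psi(Kt)\le K^2\psi(t)\qquad\text{for }K\ge1 .
\end{equation}
In particular, \eqref{test} is not affected by the normalization $m_R=1$. Set
$q_j=4^jP(R^p>4^j)$. For $4^j\le x^p\le4^{j+1}$ we have
$q_{j+1}/4\le h(x)\le4q_j$. So \eqref{test} is equivalent to
$\sum_j\psi(q_j)<+\infty$.

We first prove assertion a), in five steps.

\smallskip
\noindent\emph{Step 1: the truncation level.}
Let $\bar q_0=1$ and $\bar q_j=q_j$ for $j\ge1$. For $s\ge1$ define
\[
u(s)=\sup_{j\ge0}\ \bar q_j\min\{s/4^j,\,4^j/s\}^\eta,
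\qquad\ell(s)=\ln\bigl(e+1/u(s)\bigr).
\]
The function $u$ is bounded and slow, with $u(1)\ge1$ and $u(4^j)\ge q_j$. By
\eqref{psi}, $\psi(u(4^k))\le\sum_j4^{-\eta|k-j|}\psi(\bar q_j)$. Therefore
\begin{equation}\label{sum-u}
\sum_k\psi(u(4^k))<+\infty,\qquad\text{and so}\qquad
\sum_n\frac{\psi(u(n))}{n}<+\infty .
\end{equation}
We have $\ell\ge1$ and $|\ell(s)-\ell(s')|\le\eta|\ln(s/s')|$. Hence $\ell$ is
slow and $\ell(n)=O(\ln n)$. We use the notation \eqref{trunc} with this
choice of $\ell$.

If $t_n^p<s$, then $r=s/n>\ell(n)^{p/2}\ge1$, so that
$\ell(s)\le\ell(n)+\eta\ln r\le2r^{2/p}$. This gives
$n\le2s\,\ell(s)^{-p/2}$. Consequently
\[
\sum_nP(R>t_n)\le2E\bigl[R^p\ell(R^p)^{-p/2};R>1\bigr]
\le C\sum_jq_j\,\ell(4^j)^{-p/2}\le C\sum_j\psi(u(4^j)),
\]
which is finite. Thus Lemma~\ref{lem-trunc} applies.

We also need some moment bounds. For $s\ge1$ we have $P(R^p>s)\le Cu(s)/s$,
and we take $C\ge1$. It follows that
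\[
P(R>yn^{1/p})\le C\,\frac{u(n)}{n}\,y^{-p}\max\{y,1/y\}^{p\eta}
\qquad\text{for all }y>0;
\]
indeed, when $yn^{1/p}<1$, the right-hand side is at least
$u(n)n^\eta\ge u(1)\ge1$. Since $p(1-\eta)>1$ and $p(1+\eta)<2$, integration
gives $E[(R-n^{1/p})^+]\le Cu(n)n^{1/p-1}$ and
$E[(R\wedge n^{1/p})^2]\le Cu(n)n^{2/p-1}$. For $j\le n$ we have
$\sigma_j^2\le E[(R\wedge t_n)^2]\le\ell(n)E[(R\wedge n^{1/p})^2]$. Using also
\eqref{slow}, we obtain
\begin{equation}\label{moments}
\begin{gathered}
B_n\le Cu(n)n^{1/p},\qquad
\sigma_n^2\le Cu(n)\ell(n)n^{2/p-1},\\
E[V_n^2]\le Cu(n)\ell(n)n^{2/p}.
\end{gathered}
\end{equation}

\noindent\emph{Step 2: linearization.}
Set $\theta_n=-(1-\beta)V_n/n$, which tends to $0$ a.s. By \eqref{taylor} and
Lemma~\ref{lem-trunc},
\[
\Lambda_n-\mu_n(1+\theta_n)
=\mu_n\,O\Bigl(\frac{1+B_n}{n}+\frac{t_n^2}{n^2}\Bigr)\quad\text{a.s.}
\]
By \eqref{moments}, the square of this quantity divided by $\mu_n$ is
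$O\bigl(n^{\beta-3}+u(n)^2/n+\ell(n)^2n^{-1-\beta}\bigr)$. As $u$ is bounded,
$u^2\le C\psi(u)$. So \eqref{sum-u} yields
\begin{equation}\label{linear}
\sum_n\bigl(\Lambda_n-\mu_n(1+\theta_n)\bigr)^2/\mu_n<+\infty\quad\text{a.s.}
\end{equation}

\noindent\emph{Step 3: an almost surely convergent series.}
Define
\[
D_j=\sum_{n\ge j}\frac{\mu_n|V_n|}{n^2}
=\alpha'\sum_{n\ge j}n^{-1-2/p}|V_n|,
\qquad
\Sigma=\sum_{j\ge1}\sigma_j^2D_j^2\,e^{t_jD_j}.
\]
We claim that $\Sigma<+\infty$ a.s. From $V_n=o(t_n)$ and \eqref{slow}, each
$D_j$ is a.s.\ finite and $t_jD_j=o(\ell(j))$. Thus, almost surely, for $j$
large,
\[
e^{t_jD_j}\le e^{\ell(j)/2}\le Cu(j)^{-1/2}.
\]
By Minkowski's inequality, \eqref{moments} and \eqref{slow}, we have
$E[D_j^2]\le Cu(j)\ell(j)j^{-2/p}$. Therefore
\[
E\Bigl[\sum_j\sigma_j^2D_j^2\,u(j)^{-1/2}\Bigr]
\le C\sum_j\frac{u(j)^{3/2}\ell(j)^2}{j}
\le C\sum_j\frac{\psi(u(j))}{j}<+\infty,
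\]
because $u^{1/2}\ell^{\,2+p/2}$ is bounded. The claim follows.

\smallskip
\noindent\emph{Step 4: $\PP\ll\QQ$.}
For an integer $K\ge1$, consider the event
\[
G_K=\{\Sigma\le K,\ |\theta_n|\le1/2\text{ for all }n\ge K\},
\]
which depends only on the fitness parameters. These events increase to an
event of probability one. On $G_K$, let $\nu_n=\mu_n$ for $n<K$ and
$\nu_n=\mu_n(1+\theta_n)$ for $n\ge K$. By \eqref{linear} and \eqref{kak},
\begin{equation}\label{nu}
\QQ_\nu\approx\QQ_\Lambda\quad\text{a.s.\ on }G_K .
\end{equation}
On the $\sigma$-field generated by the first $s+1$ coordinates, the finite
measure $\PP_K=E[1_{G_K}\QQ_\nu]$ has density
\[
f_s(k_1,\dots,k_{s+1})
=E\Bigl[1_{G_K}\prod_{n=K}^s(1+\theta_n)^{k_{n+1}}e^{-\mu_n\theta_n}\Bigr]
\]
with respect to $\QQ$. Let primes refer to an independent copy of the fitness
sequence. By Fubini's theorem and the formula for the generating function of a
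Poisson law,
\[
\int f_s^2\,d\QQ
=E\Bigl[1_{G_K}1_{G_K'}\exp\Bigl(\sum_{n=K}^s\mu_n\theta_n\theta_n'\Bigr)\Bigr]
\le E\Bigl[1_{G_K}\exp\Bigl(\sum_{j=1}^sg_j\xi_j'\Bigr)\Bigr],
\]
where $g_j=(1-\beta)^2\sum_{n=j\vee K}^s\mu_nV_n/n^2$, so that $|g_j|\le D_j$.
The $\xi_j'$ are independent and centered, with $|\xi_j'|\le t_j$. We
integrate them first, using $e^z\le1+z+z^2e^{|z|}$, and find
\[
\int f_s^2\,d\QQ
\le E\Bigl[1_{G_K}\prod_{j=1}^s\bigl(1+\sigma_j^2D_j^2e^{t_jD_j}\bigr)\Bigr]
\le E\bigl[1_{G_K}e^{\Sigma}\bigr]\le e^K .
\]
So the $\QQ$-martingale $(f_s)$ is bounded in $L^2$, and $\PP_K\ll\QQ$. If
$\QQ(F)=0$, then $\QQ_\nu(F)=0$ a.s.\ on $G_K$, and by \eqref{nu} also
$\QQ_\Lambda(F)=0$ a.s.\ on $G_K$. Since $K$ is arbitrary, $\PP(F)=0$.

\smallskip
\noindent\emph{Step 5: $\QQ\ll\PP$.}
Let $\PP(F)=0$, and let $F^*$ be the tail event consisting of the sequences
that differ from some element of $F$ in finitely many coordinates. A Poisson
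law with positive mean charges every nonnegative integer, so
$\QQ_\Lambda(F)=0$ implies $\QQ_\Lambda(F^*)=0$. Thus $\PP(F^*)=0$, and Step 4
rules out $\QQ(F^*)=1$. By Kolmogorov's zero-one law, $\QQ(F)\le\QQ(F^*)=0$.
This concludes the proof of a).

\medskip
We now prove assertion b), so we assume $\sum_j\psi(q_j)=+\infty$. We first
find numbers $r_j\in[0,\,q_j\wedge1]$, $j\ge1$, such that
\begin{equation}\label{rj}
\sum_j\psi(r_j)=+\infty,\qquad\sum_jr_j^2<+\infty .
\end{equation}
Choose $\epsilon_i\in(0,1]$ with $t^2\le2^{-i}\psi(t)$ for $t\le\epsilon_i$.
The series $\sum_j\psi(q_j\wedge\epsilon_i)$ diverges for each $i$. We can
therefore split the positive integers into consecutive finite blocks so that
the sum of $\psi(q_j\wedge\epsilon_i)$ over the $i$-th block lies in $[1,2]$.
Setting $r_j=q_j\wedge\epsilon_i$ on that block gives \eqref{rj}. We discard
the indices with $r_j<j^{-2}$, which does not affect \eqref{rj}.

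Fix $K\ge1$ with $c_0^2K^2\ge16\lambda$. Let $d_j$ be the least integer such
that $4^{d_j/p}\ge K\sqrt{\ln(e+1/r_j)}$, and set
\[
M^{(j)}=4^{d_j/p},\qquad n_j=4^{j-d_j},\qquad\pi_j=4^{-d_j}r_j .
\]
Since $M^{(j)}=O(\sqrt{\ln j})$, we have $n_j\to\infty$ and
$M^{(j)}=o(n_j^{\beta/2})$. We discard the finitely many indices with $n_j<1$.
Moreover,
\[
n_jP\bigl(R>M^{(j)}n_j^{1/p}\bigr)=4^{-d_j}q_j\ge\pi_j
\ge\frac{\psi(r_j)}{4K^p},
\]
so $\sum_j\pi_j=+\infty$. If $j<j'$ and $n_j=n_{j'}$, then
$d_{j'}-d_j=j'-j>0$. Hence $r_{j'}<r_j$ and $\pi_{j'}\le4^{j-j'}\pi_j$. So the
series $\sum_j\pi_j$ still diverges if, for each value of $n_j$, we keep only
the smallest index $j$. With $j$ running over the remaining indices, let
\[
F_j=\bigl\{|L_{4n_j}-b_{4n_j}|\ge c_0M^{(j)}n_j^{\beta/2}\bigr\}.
\]
Lemma~\ref{lem-jump}\,b) gives $\PP(\limsup_jF_j)=1$. Under $\QQ$, instead,
$L_{4n}$ is Poisson with mean $b_{4n}\sim4^\beta\lambda n^\beta$. By
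\eqref{chernoff}, for $j$ large,
\[
\QQ(F_j)\le2\exp\bigl(-c_0^2(M^{(j)})^2/(8\lambda)\bigr)\le2r_j^2 .
\]
By \eqref{rj} and the Borel--Cantelli lemma, $\QQ(\limsup_jF_j)=0$.
\end{proof}

\subsection{Observed fitness parameters}

If the $R_n$ are known, the law to be compared with $\QQ$ is $\QQ_\Lambda$.
Kakutani's criterion then reduces to the convergence of
$\sum_nn^{-1-2/p}Y_n^2$. Series of this type were characterized by Li, Qi and
Rosalsky \cite{LQR}; we give a short proof based on our two lemmas.

\begin{theorem}\label{th-observed}
Let $\beta\in(0,1)$ and $m_R<+\infty$. If $E[R^p]<+\infty$, then
$\QQ_\Lambda\approx\QQ$ a.s. Otherwise, $\QQ_\Lambda\perp\QQ$ a.s.
\end{theorem}

\begin{proof}
If $E[R^p]<+\infty$, Lemma~\ref{lem-trunc} applies with $\ell=1$. It gives
\begin{gather*}
\sum_nn^{-1-2/p}E[V_n^2]\le C\sum_j\sigma_j^2/t_j^2<+\infty,\\
\sum_nn^{-1-2/p}B_n^2\le C\sum_nn^{-1-1/p}B_n
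\le C\sum_jE[(R-t_j)^+]/t_j<+\infty .
\end{gather*}
By \eqref{taylor}, $\sum_n(\Lambda_n-\mu_n)^2/\mu_n<+\infty$ a.s., which is
\eqref{kak}.

Conversely, the Cauchy--Schwarz inequality gives, for $k<n$,
\begin{equation}\label{cs2}
|A_n-b_n|\le|A_k-b_k|
+\sqrt{b_n}\,\Bigl(\sum_{i\ge k}(\Lambda_i-\mu_i)^2/\mu_i\Bigr)^{1/2}.
\end{equation}
So $A_n-b_n=o(n^{\beta/2})$ on the event where the series converges. If
$E[R^p]=+\infty$, then $\sum_k4^kP(R>4^{k/p})=+\infty$, and this event is
negligible by Lemma~\ref{lem-jump}\,b) with $X=A$ and $M_n=1$.
\end{proof}

\begin{remark}\label{rem-examples}
By Theorems \ref{th-main} and \ref{th-observed}, $E[R^p]<+\infty$ implies
\eqref{test}. In turn, \eqref{test} implies $q_j\to0$, and hence the central
limit theorem; by equivalence, it also implies the law of the iterated
logarithm. None of these implications can be reversed. Suppose that, for $x$
large,
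\[
P(R>x)=\frac{1}{x^p\,\ln x\,(\ln\ln x)^\rho}.
\]
The central limit theorem holds for every real $\rho$. Conditions \eqref{test}
and \eqref{lil-cond} hold exactly for $\rho>1-p/2$, and $E[R^p]<+\infty$
exactly for $\rho>1$. Thus, for $1-p/2<\rho\le1$, almost every $\QQ_\Lambda$
is singular to $\QQ$, but their mixture is equivalent to it.

Next, let $R^p$ take the value $4^{2^i}$ with probability $4^{-2^i}/i$ for
$i\ge1$, and the value $1$ otherwise. Then $h(x)\to0$, and \eqref{lil-cond}
holds because $\sum_ii^{-1-p/2}<+\infty$. However, $q_{2^i-1}\ge1/(4i)$ and
$\sum_i\psi(1/(4i))=+\infty$, since $p<2$. Here both limit theorems hold, and
yet $\PP\perp\QQ$.
\end{remark}

\begin{remark}\label{rem-estimation}
Theorem~\ref{th-main} has two consequences for estimation when
$\beta\in(0,1)$ and \eqref{test} holds. First, two such models with the same
$\beta$ and $\alpha'$ give equivalent laws to $(L_n)$. So only functions of
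$(\beta,\alpha')$ can be consistently estimated from the growth curve.

Second, one can use the estimator designed for power-law Poisson processes
\cite{Crow}, whose error is much smaller than the error of $\ln L_n/\ln n$
(which is of order $1/\ln n$ unless $\lambda=1$):
\[
\widehat\beta_n=\frac{L_n}{\sum_{i=1}^nN_i\ln(n/i)},\qquad
n^{\beta/2}(\widehat\beta_n-\beta)\tod\mathcal N(0,\beta^2/\lambda).
\]
Indeed, under $\QQ$ the denominator divided by $n^\beta$ tends to
$\lambda/\beta$ in probability. The sum
$\sum_{i\le n}N_i(1-\beta\ln(n/i))$ has mean $O(\ln n)$ and variance
asymptotic to $\lambda n^\beta$, and it satisfies Lyapunov's condition. This
proves the claim under $\QQ$. Any fixed number of terms contributes
$O(\ln n)$, so the limit is the same under every law whose density with
respect to $\QQ$ depends on finitely many coordinates. Such densities
approximate $d\PP/d\QQ$ in $L^1$, and the claim follows.
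\end{remark}

\section{Analysis of the logarithmic case}
\label{sec-log}

For $\beta=0$, every fitness with finite mean gives a law equivalent to that
of some sequence of independent Poisson random variables. The only obstruction
is a deterministic bias, which is governed by $\tau(x)=E[(R-x)^+]$. We set
\[
\mu_0^*=\alpha,\qquad\mu_n^*=\frac{\alpha}{\sum_{j=1}^nE[R\wedge j]},\qquad
b_n^*=\sum_{i=0}^{n-1}\mu_i^* .
\]

\begin{theorem}\label{th-log}
Let $\beta=0$ and $m_R<+\infty$. Then:
\begin{itemize}
\item[a)] $\PP\approx\QQ_{\mu^*}$, and
$(L_n-b_n^*)/\sqrt{\ln n}\tod\mathcal N(0,\lambda)$;
\item[b)] $(L_n-\lambda\ln n)/\sqrt{\ln n}\tod\mathcal N(0,\lambda)$ if and
only if $\tau(n)\sqrt{\ln n}\to0$;
\item[c)] $\PP\approx\QQ$ if $\sum_n\tau(n)^2/n<+\infty$, and $\PP\perp\QQ$
otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
Here we do not normalize $R$. We use the notation \eqref{trunc} with $t_n=n$,
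so that $B_n=\sum_{j\le n}\tau(j)=o(n)$ and $\mu_n^*=\alpha/(m_Rn-B_n)$. By
the Borel--Cantelli lemma, $W_n=m_Rn-B_n+V_n+O(1)$ a.s. Therefore
$(\Lambda_n-\mu_n^*)^2/\mu_n=O((1+V_n^2)/n^3)$ a.s., and
\[
\sum_nE[V_n^2]/n^3\le C\sum_jE[(R\wedge j)^2]/j^2\le C\,m_R .
\]
By \eqref{kak}, $\QQ_\Lambda\approx\QQ_{\mu^*}$ a.s., and so
$\PP\approx\QQ_{\mu^*}$. As in \eqref{cs2}, we get
$A_n-b_n^*=o(\sqrt{\ln n})$ a.s. Assertion a) now follows from the central
limit theorem for $\Pi$.

For the other two assertions, note that $\mu_n^*-\mu_n$ lies between two
positive multiples of $B_n/n^2$. By a), the convergence in b) holds if and
only if $b_n^*-b_n=o(\sqrt{\ln n})$. Since $\tau$ is nonincreasing,
\[
\tau(n)\ln n\le\sum_{i\le n}B_i/i^2\le2\sum_{j\le n}\tau(j)/j,
\]
which proves b). By a) and \eqref{kak}, the alternative in c) is decided by
the series $\sum_nB_n^2/n^3$. From
$n^2\tau(n)^2\le B_n^2\le n\sum_{j\le n}\tau(j)^2$, its sum lies between
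$\sum_n\tau(n)^2/n$ and twice this value.
\end{proof}

\begin{remark}\label{rem-ibp}
For $\beta\in[0,1)$, our theorems also hold for the weighted Indian Buffet
process of \cite{BCPR}, when its weights are identically distributed. In that
model, with mass parameter $\alpha_0$ and concentration parameter $c$, the
conditional mean of $N_{n+1}$ is
\[
\alpha\,\frac{\Gamma(c+\beta+W_n)}{\Gamma(c+1+W_n)}
=\alpha W_n^{\beta-1}+O(W_n^{\beta-2}),
\qquad\alpha=\alpha_0\,\frac{\Gamma(c+1)}{\Gamma(c+\beta)}.
\]
The error terms are a.s.\ summable. Hence the two models have equivalent
conditional laws, their sequences $(A_n)$ differ by a bounded amount, and they
can be coupled so that only finitely many of the $N_n$ differ. None of our
statements is affected by these changes.
\end{remark}

\section{Conclusions}
\label{sec-concl}

For i.i.d.\ positive fitness parameters with finite mean and for
$\beta\in(0,1)$, we have settled two questions about the model of \cite{BCM}:
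\begin{enumerate}
\item The growth curve has a law equivalent to that of the model without
competition exactly when the integral \eqref{test} converges. In all the other
cases, a single infinite trajectory distinguishes the two models.
\item The central limit theorem and the law of the iterated logarithm each
hold under an explicit necessary and sufficient condition. The critical tail
index is $2/(2-\beta)$, so neither a second moment nor a lower bound on the
fitness is needed.
\end{enumerate}
For $\beta=0$ we have found the exact conditions for equivalence and for the
central limit theorem.

Some problems remain open. First, when the mean fitness is infinite we have
only proved Theorem~\ref{th-slln}, which says nothing about fluctuations.
Second, we have identified the non-normal limits only for Pareto-type tails.
Finally, our results concern the new attributes alone. In the setting of
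Remark~\ref{rem-estimation}, a consistent estimator of the law of $R/m_R$
would have to use the way in which old attributes are inherited, and it would
be interesting to know how much of that law the full attribute matrix
determines.

\end{document}
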